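# On the Storage Needed to Approximate the Dominant Eigenvector of the Expectation of a Random Matrix without False Equilibria

Claude

*Autonomous unpublished manuscript*

Stochastic approximation finds the dominant eigenvector of the mean of an $n\times n$ random matrix with about $n$ variables, but its limiting differential equation has false equilibria. We determine how many variables are needed to have an equilibrium and no false ones, for time-invariant updates affine in the sample and positive semidefinite samples of trace at most one. If the largest eigenvalue is only known to be simple, the number is exactly $n(n+1)/2-1$. If it exceeds the next by at least a given $\Delta<1$, the number is $n\min(n,1/\Delta)$ up to absolute constants. The lower bound rests on a theorem of sharp order about nearly rank-one matrices in subspaces.

## 1. INTRODUCTION

Adaptive signal processing often calls for the dominant eigenvector of a correlation matrix $A$ that is seen only through samples $A_k$ with mean $A$. Averaging the samples takes $N=n(n+1)/2$ variables. Oja and Karhunen [14] analyzed recursions that avoid these sample moments, such as

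$$x_k=x_{k-1}+\gamma_k\,[A_kx_{k-1}-(x_{k-1}^TA_kx_{k-1})\,x_{k-1}],\tag{1}$$

with one further scalar for the eigenvalue.

Every unit eigenvector of $A$ is an equilibrium of the differential equation associated with (1). For this reason Theorem 1 of [14] assumes that the samples have a density near $A$, and Theorems 2 and 4 there assume that the iterates keep returning to the correct domain of attraction. We ask whether a better recursion could remove the false equilibria and still save storage.

Consider any recursion

$$z_k=z_{k-1}+\gamma_k\,h(z_{k-1},A_k)\tag{2}$$

in $d$ real variables, with $h(z,\cdot)$ affine and with the answer read from $z_k$ by an arbitrary function. Its limiting equation is

$$dz/dt=h(z,A).\tag{3}$$

All the limiting equations in [14] are of this form. We take the samples positive semidefinite with trace at most one, as for $A_k=u_ku_k^T$ with $|u_k|\le1$. Call the recursion *trap-free* on a class of matrices if, for each $A$ in the class, (3) has an equilibrium and every equilibrium gives the correct answer.

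We show that on the matrices with a simple largest eigenvalue, the least dimension of a trap-free recursion is $N-1$ for the eigenvector and $N$ for the eigenvalue. The main result concerns matrices whose two largest eigenvalues differ by at least $\Delta\in(0,1)$. For either task the least dimension $d$ then satisfies

$$2^{-16}\,n\min(n,1/\Delta)\le d\le\min(N,\ 9000\,n/\Delta).\tag{4}$$

The lower bound assumes no regularity in $z$. The upper bound is attained by a Lipschitz recursion that converges almost surely from every initial state, for independent samples and the usual gains, with no density or recurrence assumption. For example, when $\Delta=n^{-1/2}$, removing the false equilibria raises the storage from order $n$ to order $n^{3/2}$.

Later work has shown how to escape false equilibria by noise [16] or by a random start [1, 10]. These methods leave the equilibria in place, and Section 6 shows that they still cause a delay when the mean changes. Convex relaxations [2] use a matrix variable.

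Trap-free fields are essentially the identification functions of Frongillo and Kash [7]. Bounding dimension through affine subspaces contained in level sets is a known method in that subject [6, 7, 18], and our Theorem 1 is a short application of it. The difficulty in (4) is to find a large isolated eigenvalue in a given affine subspace while keeping the matrix positive semidefinite. The rank bound of Barvinok [3] and Pataki [15] supplies an eigenvalue of order $d^{-1/2}$, with no gap. We obtain an isolated one of order $n/d$.

On the constructive side, fixed linear measurements that determine $A$ within $\Delta$ in operator norm must number on the order of $\min(n^2,n/\Delta^2)$; compare [9]. Our measurements depend on the state. Frequent Directions [8] also stores $O(n/\Delta)$ numbers, but its update is not of the form (2). The space lower bounds of [8, 17] count bits on worst-case streams and do not apply to real variables.

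The proof of the lower bound combines a change of density in the manner of Lewis [11] with the freezing idea of discrepancy theory [4, 12]. The construction merges blocks and discards small eigenvalues, as in [8, 20]. It is a matrix counterpart of Novak's observation [13] that adaptive measurements can help on nonsymmetric convex sets.

## 2. THE CASE OF AN ARBITRARILY SMALL GAP

Let $n\ge2$. Let $\mathscr S_n$ be the space of real symmetric matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}XY$, Frobenius norm $\|\cdot\|_F$, and operator norm $\|\cdot\|$. Eigenvalues are numbered in decreasing order. Put

$$\mathscr K=\{A\succeq0:\operatorname{tr}A\le1\},\qquad \mathscr K_\Delta=\{A\in\mathscr K:\lambda_1(A)-\lambda_2(A)\ge\Delta\},\qquad \mathscr K_+=\bigcup_{\Delta>0}\mathscr K_\Delta .$$

The state ranges over a set $Z\subset\mathbb R^d$. The correct answer is either $\lambda_1(A)$ or the dominant unit eigenvector up to sign, according to the task. Our convergence statements use the following assumptions.

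**H1.** *The $A_k$ are independent, take values in $\mathscr K$, and have common mean $A$.*

**H2.** *The gains are deterministic, $\gamma_k\ge0$, $\sum\gamma_k=\infty$, and $\sum\gamma_k^2<\infty$.*

Convergence from every start under these assumptions alone forces a recursion to be trap-free.

**LEMMA 1.** *Let $h$ be continuous in $z$, and fix gains satisfying* H2. *Suppose that whenever* H1 *holds with $A$ in a given class, and for every $z_0\in Z$, the sequence* (2) *converges almost surely to a point of $Z$ giving the correct answer. Then the recursion is trap-free on that class.*

*Proof.* Take $A_k\equiv A$. If $z_k\to z$ and $v=h(z,A)\ne0$, then eventually $v^T(z_k-z_{k-1})\ge\gamma_k|v|^2/2$, which contradicts convergence. So an equilibrium exists. A sequence started at any equilibrium stays there, so every equilibrium gives the correct answer. ∎

The lower bounds use only one property of $h$. Let $\mathscr N_z\subset\mathscr S_n$ be the kernel of the linear part of $h(z,\cdot)$. Then

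$$\operatorname{codim}\mathscr N_z\le d,\qquad h(z,A+B)=h(z,A)\quad(B\in\mathscr N_z).\tag{5}$$

They therefore also hold for vector fields on a $d$-dimensional manifold, such as the sphere used in [14].

**THEOREM 1.** *The least dimension of a recursion* (2) *that is trap-free on $\mathscr K_+$ is $N$ for the eigenvalue and $N-1$ for the eigenvector.*

*Proof.* The upper bounds come from $h(z,A)=A-z$, with $A$ replaced by its traceless part for the eigenvector.

Put $a=1/(2n)$, and choose $\rho>0$ so that the ball $\|A-aI\|\le2\rho$ lies in $\mathscr K$. Take $A$ with distinct eigenvalues and $\|A-aI\|\le\rho/10$, and let $z$ be an equilibrium for $A$. Suppose $B\in\mathscr N_z$ and $\|B\|=1$. The discriminant of $A+tB$ is a nonzero polynomial in $t$. Hence there is $t\in(\rho/2,\rho)$ for which both $A\pm tB$ lie in $\mathscr K_+$. By (5), both have the same answer as $A$.

One of them has largest eigenvalue at least $\lambda_n(A)+t>\lambda_1(A)$. For the eigenvalue task this is a contradiction, so $\mathscr N_z=\{0\}$ and $d\ge N$.

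For the eigenvector task, suppose $d\le N-2$. Then $B$ can be taken traceless, so $\lambda_1(B)-\lambda_n(B)\ge1$. Since the three matrices share their dominant eigenvector,

$$2\lambda_1(A)=\lambda_1(A+tB)+\lambda_1(A-tB)\ge2\lambda_n(A)+t .$$

This gives $t\le2\rho/5$, a contradiction. ∎

*Remark.* Theorem 1 extends to updates that are nonlinear in the sample. In that case the field is $E\,h(z,A_1)$, and we require it to be trap-free for every finitely supported law of $A_1=uu^T$, $|u|\le1$, with mean in $\mathscr K_+$. For $A$ near $aI$, give weight $a/n\pm A_{ij}$ to $u=(e_i\pm e_j)/\sqrt2$ for $i<j$, weight $A_{ii}-(n-1)a/n$ to $u=e_i$, and the remaining weight to $0$. This law has mean $A$ and is affine in $A$, so the proof applies with $\rho$ small.

## 3. DETERMINATION OF A NEARLY RANK-ONE MATRIX IN A SUBSPACE

Fix $M_1,\dots,M_d\in\mathscr S_n$ with $d\ge n$, and put $\beta=8d/n\ge8$. We seek a matrix orthogonal to all the $M_i$ and close to a rank-one projector.

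The first step rescales the constraints so that no direction of $\mathbb R^n$ carries too much of them. To avoid degenerate scalings, we fix $\eta>0$ and work in the Euclidean space $\mathscr H=\mathscr S_n\oplus\mathbb R^d$. For $W\succ0$, let $\mathscr M\subset\mathscr H$ be the span of the independent vectors

$$(\tilde M_i,\ \eta e_i),\qquad \tilde M_i=W^{1/2}M_iW^{1/2}\qquad(i=1,\dots,d).\tag{6}$$

Let $(L_i,l_i)$, $i=1,\dots,d$, be an orthonormal basis of $\mathscr M$, and put $S=\sum_iL_i^2$.

**LEMMA 2.** *There is $W$ with $0\prec W\preceq I$, $\operatorname{tr}(I-W)\le n/8$, and $S\preceq\beta I$.*

*Proof.* The Gram matrix of (6) is $\Gamma_{ij}=\operatorname{tr}(WM_iWM_j)+\eta^2\delta_{ij}$, and $S=\sum_{i,j}(\Gamma^{-1})_{ij}\tilde M_i\tilde M_j$. Consider

$$\tfrac12\log\det\Gamma+\beta(\operatorname{tr}W-\log\det W).$$

The first term is at least $d\log\eta$. The second has compact sublevel sets in the positive definite cone. Hence a minimizer $W$ exists.

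Differentiating along $W^{1/2}(I+tX)W^{1/2}$ at $t=0$ gives

$$\operatorname{tr}(XS)+\beta\operatorname{tr}(X(W-I))=0\qquad(X\in\mathscr S_n).$$

Thus $S=\beta(I-W)$. The claims follow because $S\succeq0$ and $\operatorname{tr}S=\sum\|L_i\|_F^2\le d$. ∎

Fix this $W$, and let $V$ be the span of its eigenvectors with eigenvalue at least $1/2$. By Lemma 2, $\dim V\ge3n/4$. Put $m=\lceil n/4\rceil$.

**LEMMA 3.** *There are orthonormal vectors $w_1,\dots,w_m\in V$ and elements $(E_j,y_j)\in\mathscr H$, $0\le j\le m$, such that, with $v_j=\sum_{i\le j}w_i$ and $\Pi_j=\sum_{i\le j}w_iw_i^T$,*

$$(v_jv_j^T-\Pi_j,\ 0)-(E_j,y_j)\perp\mathscr M,\tag{7}$$

$$\|E_j\|_F^2+|y_j|^2\le8\beta j,\qquad \|E_j\|\le7\beta.\tag{8}$$

*Proof.* Start with $(E_0,y_0)=0$. Suppose the construction has reached $j<m$, so that $j<n/4$.

We shall leave the large eigenvalues of $E_j$ unchanged. Let $F$ be the span of the eigenvectors of $E_j$ whose eigenvalues exceed $6\beta$ in modulus, and let $P$ be the orthogonal projector onto $F$. By (8),

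$$\dim F\le\frac{8\beta j}{36\beta^2}\le\frac n{18\beta}.$$

Let $\mathcal P$ be the orthogonal projector of $\mathscr H$ onto $\mathscr M$, and let $\mathcal Q$ be the orthogonal projector

$$\mathcal Q(X,y)=\big((I-P)X(I-P),\ y\big).$$

The operator $\mathcal R=\mathcal P\mathcal Q|_{\mathscr M}$ is self-adjoint with spectrum in $[0,1]$, and

$$\operatorname{tr}(I-\mathcal R)=\sum_i\|L_i-(I-P)L_i(I-P)\|_F^2\le2\sum_i\|L_iP\|_F^2=2\operatorname{tr}(PS)\le\frac n9 .$$

Hence the span $\mathscr M_0$ of its eigenvectors with eigenvalue below $1/2$ has dimension at most $2n/9$.

For $w\in\mathbb R^n$ put $p(w)=\mathcal P(v_jw^T+wv_j^T,\ 0)$. Let $U$ be the subspace of those $w\in V$ that are orthogonal to $w_1,\dots,w_j$ and satisfy $p(w)\perp\mathscr M_0$. Then

$$\dim U\ge 3n/4-j-2n/9>n/4 .$$

We have $|p(w)|^2=4\sum_i(w^TL_iv_j)^2$. The sum of this quantity over an orthonormal basis of $U$ is at most

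$$4v_j^TSv_j\le4\beta j\le\beta n .$$

So some unit vector $w\in U$ has $|p(w)|^2\le4\beta$.

Invert $\mathcal R$ on the orthogonal complement of $\mathscr M_0$ in $\mathscr M$, and put $D=\mathcal Q\mathcal R^{-1}p(w)$. Then

$$\mathcal PD=p(w),\qquad |D|^2=\langle\mathcal R^{-1}p(w),p(w)\rangle\le8\beta .$$

Replacing $w$ by $-w$ if necessary, we may assume $\langle D,(E_j,y_j)\rangle\le0$. Set

$$w_{j+1}=w,\qquad (E_{j+1},y_{j+1})=(E_j,y_j)+D .$$

The matrix $v_jv_j^T-\Pi_j$ changes by $v_jw^T+wv_j^T$, so (7) persists. The choice of sign gives the first bound in (8).

Finally, $E_{j+1}$ leaves $F$ and $F^\perp$ invariant. On $F$ it agrees with $E_j$. On $F^\perp$ its norm is at most $6\beta+\sqrt{8\beta}\le7\beta$. This gives the second bound. ∎

**THEOREM 2.** *Let $d\ge n$. Every subspace of $\mathscr S_n$ of codimension at most $d$ contains a matrix $xx^T+E$ with*

$$|x|=1,\qquad\|E\|\le512\,d/n^2 .$$

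*Proof.* Let $M_1,\dots,M_d$ span the orthogonal complement of the subspace. With the objects of Lemma 3, put

$$u=W^{1/2}v_m,\qquad Y=W^{1/2}(\Pi_m+E_m)W^{1/2}.$$

Since $v_m\in V$, we have $n/8\le|u|^2\le m$. Also $\|Y\|\le1+7\beta\le8\beta$. Pairing (7) with (6) gives

$$|\langle M_i,uu^T-Y\rangle|\le\eta|y_m|\le\eta\sqrt{8\beta m}.$$

The bounds on $u$ and $Y$ do not depend on $\eta$. Let $\eta\to0$ along a sequence on which both converge. In the limit, $uu^T-Y$ lies in the subspace. Division by $|u|^2$ gives the result, since $64\beta/n=512d/n^2$. ∎

*Remark.* The order $d/n^2$ is best possible. Let $b$ divide $n$, and take the matrices whose $b\times b$ diagonal blocks vanish. Here $d=n(b+1)/2$. Some block of a unit vector $x$ has squared length at least $b/n$, which forces $\|E\|\ge b/n\ge d/n^2$.

## 4. THE LOWER BOUND FOR A GIVEN GAP

Put $\kappa=\min(n,1/\Delta)$ and

$$A^0=\frac1{4n}I+\Delta e_1e_1^T .$$

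**LEMMA 4.** *Let $\kappa\ge2^{15}$, so that in particular $A^0\in\mathscr K_\Delta$. For every subspace $\mathscr N\subset\mathscr S_n$ of codimension at most $2^{-15}n\kappa$, there is $A'\in\mathscr K_\Delta\cap(A^0+\mathscr N)$ whose dominant eigenvector is orthogonal to $e_1$ and which satisfies $\lambda_1(A')\ge\lambda_1(A^0)+\Delta$.*

*Proof.* Apply Theorem 2 in dimension $n-1$ to the matrices of $\mathscr N$ with zero first row and column, taking $d=\lfloor2^{-15}n\kappa\rfloor\ge n$. We obtain $xx^T+E\in\mathscr N$ with $x\perp e_1$, $Ee_1=0$, and

$$\|E\|\le\frac{512\,d}{(n-1)^2}\le\frac\kappa{16n}.$$

Put $a=1/(4n)$ and $t=2a+2\Delta\le5/(2\kappa)$, so that $t\|E\|<a$. Define

$$A'=A^0+t(xx^T+E).$$

The vector $e_1$ remains an eigenvector, with eigenvalue $a+\Delta$. On $e_1^\perp$, the matrix $A'$ is the sum of $txx^T$ and a matrix with spectrum in $[0,2a]$. It therefore has one eigenvalue there of at least $t$, and the others lie in $[0,2a]$.

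Since $t-\Delta\ge\max(2a,a+\Delta)$, the claims about the gap, the eigenvector, and the eigenvalue follow. Finally, $A'\succeq0$ and

$$\operatorname{tr}A'\le a+\Delta+2a(n-1)+t=\tfrac12+a+3\Delta<1.\qquad∎$$

**THEOREM 3.** *Let $n\ge2$ and $0<\Delta<1$. A recursion* (2) *that is trap-free on $\mathscr K_\Delta$, for either the eigenvector or the eigenvalue, has*

$$d\ge2^{-16}\,n\min(n,1/\Delta).$$

*Proof.* Suppose first that $\kappa\ge2^{15}$ and $d\le2^{-15}n\kappa$. Let $z$ be an equilibrium for $A^0$. By (5) and Lemma 4, it is also an equilibrium for a matrix $A'\in\mathscr K_\Delta$ with a different answer. This is a contradiction.

If $\kappa<2^{15}$, it suffices to prove $d\ge n-1$. Take $A$ in the interior of $\mathscr K_\Delta$, with dominant unit eigenvector $c$ and an equilibrium $z$. For $B\in\mathscr N_z$ and small $t$, the matrices $A\pm tB$ have the same answer as $A$.

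For the eigenvector task this gives $Bc\in\mathbb Rc$. For the eigenvalue task, the inequalities $c^T(A\pm tB)c\le\lambda_1(A)$ give $c^TBc=0$. Then $c$ maximizes the Rayleigh quotient of $A+tB$, and again $Bc\in\mathbb Rc$. Hence $\operatorname{codim}\mathscr N_z\ge n-1$. ∎

*Remark.* In the range of Lemma 4, tolerating small errors at equilibria would not help. Every equilibrium for $A^0$ is shared with a matrix whose dominant eigenvector is orthogonal to that of $A^0$.

## 5. AN ALGORITHM ATTAINING THE BOUND

We first approximate $A$ by successive linear measurements, each chosen from the results of the earlier ones. We then turn this procedure into a contraction, and finally add a stage that makes the eigenvector exact.

We use three standard facts about semialgebraic sets [5, Chap. 4]. Dimension is unchanged by closure. It does not increase under semialgebraic maps. If all fibers of such a map have dimension at most $e$, then the dimension of the domain exceeds that of the image by at most $e$.

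In this section, constants denoted by $C$ may depend on $n$, $b$, and $\Delta$.

**LEMMA 5.** *For each integer $b\ge1$ there are linear operators $\mathcal C_0(A),\dots,\mathcal C_{L+1}(A)$ on $\mathscr S_n$, bounded and semialgebraic as functions of $A\in\mathscr K$, such that the following hold with $B_\ell(A)=\mathcal C_\ell(A)A$.*

(i) *$\mathcal C_0$ is constant, and $\mathcal C_\ell(A)$ is a Lipschitz function of $B_0(A),\dots,B_{\ell-1}(A)$.*

(ii) *$\sum_\ell\max_A\operatorname{rank}\mathcal C_\ell(A)\le17nb$.*

(iii) *$\|B_{L+1}(A)-A\|\le24/b$.*

*Proof.* Let $L\ge0$ be the least integer with $b2^L\ge n$. At level $\ell\le L$, divide $\{1,\dots,n\}$ into consecutive blocks of length $b2^\ell$, the last possibly shorter. Put $r_\ell=b2^{\ell/3}$ for $\ell<L$, and $r_L=b$. Let $\phi(t)=\min(1,\max(t-1,0))$.

Start with $T_0=I$. Given $T_\ell$, let $\mathcal C_\ell(A)X$ be the block diagonal part of $T_\ell XT_\ell^T$ at level $\ell$. For each block $B_J$ of $B_\ell(A)$, put

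$$\tau_J=\frac{\operatorname{tr}B_J+|J|/n}{r_\ell},\qquad Q_J=\phi(B_J/\tau_J).$$

Let $Q_\ell=\bigoplus_JQ_J$ and $T_{\ell+1}=Q_\ell T_\ell$. After level $L$, put $R=T_{L+1}^TT_{L+1}$ and

$$\mathcal C_{L+1}(A)X=X-(I-R)X(I-R).$$

All these maps are semialgebraic, and $\|T_\ell\|\le1$. The thresholds $\tau_J$ are bounded away from zero, and $X\mapsto\phi(X)$ is Lipschitz in the Frobenius norm. This proves (i).

Each $Q_J$ at level $\ell$ has rank at most $r_\ell$. For $1\le\ell\le L$, the matrix $T_\ell$ is therefore block diagonal with rank at most $2r_{\ell-1}$ on each block of level $\ell$. There are at most $2n/(b2^\ell)$ such blocks, so

$$\operatorname{rank}\mathcal C_\ell(A)\le\frac{2n}{b2^\ell}\cdot3r_{\ell-1}^2=3nb\,2^{-(\ell-1)/3}.$$

These numbers sum to less than $15nb$. The rank of $\mathcal C_0$ is at most $nb$. So is that of $\mathcal C_{L+1}(A)$, because its value is determined by $XR$ and $\operatorname{rank}R\le b$. This proves (ii).

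For (iii), put $D_\ell=(I-Q_\ell^2)^{1/2}$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Since $\phi=1$ on $[2,\infty)$,

$$\|A^{1/2}T_\ell^TD_\ell^2T_\ell A^{1/2}\|=\|D_\ell T_\ell AT_\ell^TD_\ell\|\le\sum_J2\tau_J\le\frac4{r_\ell}.$$

Now $I-R=\sum_{\ell\le L}T_\ell^TD_\ell^2T_\ell$ and $0\preceq R\preceq I$. Therefore

$$\|(I-R)A(I-R)\|\le\|A^{1/2}(I-R)A^{1/2}\|\le\sum_{\ell\le L}\frac4{r_\ell}\le\frac{24}b.\qquad∎$$

The ranges of the $\mathcal C_\ell(A)$ need not have bases that vary continuously with $A$. We avoid choosing bases by storing all the levels in one linear image, selected by Whitney's secant argument.

**LEMMA 6.** *Let $p=34nb+2$. There are maps $\zeta:\mathscr K\to\mathbb R^p$, $\Phi:\mathbb R^p\times\mathscr K\to\mathbb R^p$, and $\hat A:\mathbb R^p\to\mathscr S_n$, with $\Phi$ bounded and linear in its second argument and $\hat A$ Lipschitz, such that for all $A\in\mathscr K$,*

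$$|\Phi(\xi,A)-\Phi(\xi',A)|\le\tfrac12|\xi-\xi'|,\qquad\Phi(\zeta(A),A)=\zeta(A),\qquad\|\hat A(\zeta(A))-A\|\le24/b .$$

*Proof.* Let $\mathscr T=\{(B_0(A),\dots,B_{L+1}(A)):A\in\mathscr K\}$. Once $B_0,\dots,B_{\ell-1}$ are fixed, $B_\ell$ lies in the range of a fixed operator. Thus Lemma 5(ii) gives $\dim\mathscr T\le17nb$.

Let $\Omega$ be the closure of the set of unit vectors in the directions

$$\big(\varepsilon^\ell(B_\ell-B'_\ell)\big)_{\ell=0}^{L+1},\qquad B\ne B'\in\mathscr T,\quad0<\varepsilon\le1 .$$

This set is compact and semialgebraic, of dimension at most $p-1$. Among linear maps $G$ into $\mathbb R^p$, those that annihilate a given unit vector form a subspace of codimension $p$. Hence those that annihilate some point of $\Omega$ form a set of positive codimension. Choose $G$ outside this set, and scale it so that $|G\omega|\ge1$ on $\Omega$. Note that $G$ does not depend on $\varepsilon$.

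Put $\zeta(A)=G\big((\varepsilon^\ell B_\ell(A))_\ell\big)$. Then

$$\|B_\ell(A)-B_\ell(A')\|_F\le\varepsilon^{-\ell}\,|\zeta(A)-\zeta(A')|.\tag{9}$$

By Lemma 5(i), $\mathcal C_\ell(A)$ is a function of $\zeta(A)$ with Lipschitz constant at most $C\varepsilon^{1-\ell}$, where $C$ is independent of $\varepsilon$.

A bounded real Lipschitz function on a subset of $\mathbb R^p$ extends to all of $\mathbb R^p$ with the same bound and constant. Extending coordinatewise gives bounded functions $\tilde{\mathcal C}_\ell$ with Lipschitz constants at most $C\varepsilon^{1-\ell}$. Define

$$\Phi(\xi,A)=G\big((\varepsilon^\ell\,\tilde{\mathcal C}_\ell(\xi)A)_\ell\big).$$

Then $\zeta(A)$ is a fixed point, and the Lipschitz constant in $\xi$ is at most $C\varepsilon$. Fix $\varepsilon$ so that this is at most $1/2$. Finally, by (9), we may take for $\hat A$ a Lipschitz extension of $\zeta(A)\mapsto B_{L+1}(A)$. ∎

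**THEOREM 4.** *Let $n\ge2$ and $0<\Delta<1$. There is a recursion* (2) *on $\mathbb R^d$, with $d\le9000\,n/\Delta$ and $h$ globally Lipschitz in $z$, having the following property. For each $A\in\mathscr K_\Delta$ there is an equilibrium $z^*$ such that*

$$(z-z^*)^Th(z,A)\le-\tfrac14\Delta\,|z-z^*|^2\qquad(z\in\mathbb R^d).\tag{10}$$

*The read-out is continuous near $z^*$ and gives at $z^*$ both the dominant eigenvector, up to sign, and $\lambda_1(A)$. In particular, the recursion is trap-free on $\mathscr K_\Delta$. Under* H1 *and* H2, *$z_k\to z^*$ almost surely from every initial state.*

*Proof.* Put $\delta=\Delta/10$ and apply Lemma 6 with $b=\lceil24/\delta\rceil$. The state is $(\xi,y,\sigma)\in\mathbb R^p\times\mathbb R^{2n-1}\times\mathbb R$. Its dimension is at most $37nb\le9000\,n/\Delta$.

For a unit vector $c\in\mathbb R^n$, let $K(c)$ be the $(2n-1)\times n$ matrix of convolution with $c$. It is injective, because a product of nonzero polynomials is nonzero. Hence $U(c)=K(K^TK)^{-1/2}$ is an isometric embedding, smooth and odd in $c$. It will remove the ambiguity of sign in an eigenvector.

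Let $\chi(\xi)\in[0,1]$ be a Lipschitz function of the gap $\lambda_1-\lambda_2$ of $\hat A(\xi)$, equal to $0$ for gaps up to $\Delta/4$ and to $1$ for gaps of at least $\Delta/2$. Where $\chi>0$, let $c$ be a dominant unit eigenvector of $\hat A(\xi)$, and put

$$P=I-cc^T,\qquad w=PU(c)^T\pi(y),$$

where $\pi$ is the nearest-point projection onto the unit ball. Define

$$\psi(w)=w+PA(c+w)-\big(c^TA(c+w)\big)w,$$

$$\Psi(\xi,y,A)=\chi\,U(c)\psi(w),\qquad\Sigma(\xi,y,A)=\chi\,c^TA(c+w).$$

Set $\Psi$ and $\Sigma$ to zero where $\chi=0$. Both are unchanged when $c$ is replaced by $-c$, and both are affine in $A$. They are bounded and Lipschitz in $(\xi,y)$, uniformly for $A\in\mathscr K$, because the dominant eigenprojector is Lipschitz on matrices with gap at least $\Delta/4$.

The eigenvalue read-out is $\sigma$. The eigenvector read-out is the line through $c+w$ where $\chi>0$, and is arbitrary elsewhere.

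Now fix $A\in\mathscr K_\Delta$ and take $\xi=\xi^*=\zeta(A)$. Then $\|\hat A(\xi^*)-A\|\le\delta$ and $\chi(\xi^*)=1$. With $a=c^TAc$ and $g=PAc$, Weyl's inequalities give

$$a\ge\lambda_1(A)-2\delta,\qquad|g|\le\delta,\qquad0\preceq PAP\preceq(a-\Delta+4\delta)P .$$

On the unit ball of $c^\perp$ we have

$$\psi(w)=g+\big((1-a)I+PAP\big)w-(g^Tw)w .$$

Since $a\le1$, this map has Lipschitz constant at most $q=1-\Delta+6\delta=1-2\Delta/5$. It maps the ball into itself, because $\delta+q\le1$. Let $w^*$ be its fixed point.

The fixed point equation says that $c+w^*$ is an eigenvector of $A$ with eigenvalue

$$a+g^Tw^*\ge\lambda_1(A)-3\delta>\lambda_2(A).$$

It is therefore dominant. With $y^*=U(c)w^*$, we obtain for all $(\xi,y)$

$$\begin{aligned}|\Phi(\xi,A)-\xi^*|&\le\tfrac12|\xi-\xi^*|,\\ |\Psi(\xi,y,A)-y^*|&\le C|\xi-\xi^*|+q|y-y^*|,\\ |\Sigma(\xi,y,A)-\lambda_1(A)|&\le C|\xi-\xi^*|+C|y-y^*|,\end{aligned}$$

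with $C$ independent of $A$.

Use the coordinates $z=(\xi,\rho y,\rho^2\sigma)$, and put $\Theta=(\Phi,\rho\Psi,\rho^2\Sigma)$ and $z^*=(\xi^*,\rho y^*,\rho^2\lambda_1(A))$. As $\rho\to0$, the coefficient matrix of the three inequalities in these coordinates tends to $\operatorname{diag}(1/2,q,0)$. For a small fixed $\rho$, therefore,

$$|\Theta(z,A)-z^*|\le(1-\Delta/4)\,|z-z^*| .$$

The field $h=\Theta-z$ vanishes at $z^*$ and satisfies (10).

Under H1, since $h$ is affine in the sample and $\Theta$ is bounded, $V_k=|z_k-z^*|^2$ satisfies

$$E\{V_k\mid A_1,\dots,A_{k-1}\}\le(1+C\gamma_k^2)V_{k-1}-\tfrac12\Delta\gamma_kV_{k-1}+C\gamma_k^2.\tag{11}$$

By the Robbins–Siegmund theorem [19], such an inequality with $\sum\gamma_k^2<\infty$ implies that almost surely $V_k$ converges and $\sum\gamma_kV_{k-1}<\infty$. Since $\sum\gamma_k=\infty$, the limit is zero. ∎

Theorems 1, 3, and 4 together prove (4).

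*Remark.* Theorem 4 counts the variables carried from one sample to the next. We make no claim about the arithmetic cost or conditioning of this recursion.

## 6. SOME CONSEQUENCES FOR TRACKING AND FOR LINEAR MEASUREMENTS

Constant gains are commonly used when the mean may change. The false equilibria of Section 4 matter in this setting, because they are the resting points for the previous mean.

**COROLLARY 1.** *Let $\kappa\ge2^{15}$ and $d\le2^{-15}n\kappa$. Suppose that* (2) *has an equilibrium $\bar z$ for $A^0$ in the interior of $Z$, and that $h$ is Lipschitz near $\bar z$, uniformly over samples in $\mathscr K$. Then there are $A'$ as in Lemma 4 and $c_0>0$ with the following property. If* H1 *holds with mean $A'$, $\gamma_k\equiv\gamma$, and $|z_0-\bar z|\le\gamma^{1/3}$, then with probability tending to one as $\gamma\to0$,*

$$|z_k-\bar z|\le2\gamma^{1/6}\qquad\text{for all }k\le c_0\gamma^{-1}\log(1/\gamma).$$

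*Proof.* Apply Lemma 4 to $\mathscr N_{\bar z}$, so that $h(\bar z,A')=0$. Let $\Lambda>0$ be a Lipschitz constant on a ball about $\bar z$, put $c_0=1/(6\Lambda)$, and stop the process when it leaves the ball.

Over the stated range of $k$, the stopped martingale

$$\gamma\sum_{i\le k}\,[h(z_{i-1},A_i)-h(z_{i-1},A')]$$

has second moment $O(\gamma\log(1/\gamma))$. By Doob's inequality, its norm stays below $\gamma^{1/3}$ with probability tending to one. On this event Gronwall's inequality gives

$$|z_k-\bar z|\le2\gamma^{1/3}e^{\Lambda\gamma k}\le2\gamma^{1/6}.$$

In particular, for small $\gamma$ the process does not leave the ball. ∎

This delay occurs for every sample law with mean $A'$, including those satisfying the density assumption of [14]. By contrast, (11) gives $EV_k\le e^{-\Delta\gamma k/4}V_0+O(\gamma)$ for small $\gamma$. For fixed $n$ and $\Delta$, the recursion of Theorem 4 thus regains any fixed accuracy in $O(1/\gamma)$ steps.

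The same lemmas determine the cost of estimating the largest eigenvalue from exact linear measurements.

**COROLLARY 2.** *Let $\min(n,1/(3\delta))\ge2^{15}$. A deterministic method that estimates $\lambda_1(A)$ within $\delta$ for every $A\in\mathscr K$, from adaptively chosen values $\langle M,A\rangle$, needs at least a constant multiple of $n\min(n,1/\delta)$ measurements. The same order suffices to estimate all of $A$ within $\delta$ in operator norm.*

*Proof.* Run the method on $A^0$ with $\Delta=3\delta$. If it uses at most $2^{-15}n\kappa$ measurements, Lemma 4 applied to their common kernel gives a matrix with the same measured values and a largest eigenvalue at least $3\delta$ higher. For the upper bound, use Lemma 5 with $b=\lceil24/\delta\rceil$, or measure all $N$ entries. ∎

Theorem 3 uses the affine dependence of the update on the sample. Whether it extends to nonlinear updates, as Theorem 1 does, remains open.
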